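# Limits of Input-output Information beyond Pointwise Learning: An Impossibility Theorem and an Exponential Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The mutual information between the sample and the hypothesis bounds the generalization error of pairwise, triplet and higher-order learning. Such a bound is useful only if some accurate learner keeps this information finite. We study when such a learner exists, in terms of the *slices* of a class: the pointwise classes obtained by fixing all arguments but one. All domains are countable.

For every order $m\ge2$ we construct a $[0,1]$-valued class whose slices have sup-norm $\eta$-nets of size $4/\eta^2$. It is learnable at rate $O_m(n^{-1/2})$. Yet, at every sample size, each learner with small risk on all realizable tasks has infinite mutual information with a single training point on some realizable task. PAC-Bayes bounds based on the KL divergence fail as well, and the class is not privately learnable. For $m=1$, the same covering assumption gives logarithmic information.

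For binary classes whose slices and dual slices have Littlestone dimension at most $d$, we show that finite information is attainable. For each fixed $m\ge2$, the worst-case sample size at which this happens, at constant accuracy, is $2^{\Theta(d)}$. For $m=1$ it is polynomial in $d$.

## 1. Introduction

Contrastive learning, metric learning and ranking use losses that compare several data points. Their empirical risks are U-statistics, in which every point is reused in many tuples (Clémençon et al., 2008). This reuse makes a class learnable as soon as its slices are uniformly simple, even when the class has infinite VC dimension on tuples (Livni & Mansour, 2019; Coregliano & Malliaris, 2024).

Information theory explains generalization in a different way, through the mutual information (MI) between the sample and the hypothesis (Xu & Raginsky, 2017; Bu et al., 2020). Dong et al. (2024) extended these bounds to losses of any order $m$, at the price of a factor $\sqrt m$. In pointwise learning the reach of such bounds is well understood. A class with small sup-norm nets can be learned with little information. A binary class can be learned with bounded information exactly when its Littlestone dimension is finite (Livni & Moran, 2020; Pradeep et al., 2022).

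The extension of the inequality leaves open whether the learners extend too. Suppose that every slice can be learned with little information. Can the class itself be learned with little information? The difficulty is that a predictor for one slice is built from training points in the other positions, and it can reveal those points. Our contributions are as follows.

- For bounded real-valued losses the answer is no. For every $m\ge2$, polynomial sup-norm nets for all slices are compatible with infinite worst-case information for every accurate learner, at every sample size. The learner may be improper, randomized and computationally unbounded.
- For binary losses, with primal and dual slice dimensions at most $d$, we prove the same conclusion at all sample sizes up to $2^{d/3}$, for $d\ge30$. The slices in this example have VC dimension at most two.
- Under the same dimension assumption, we give a deterministic proper learner with bounded information from $O((6m)^{2d+2}/\epsilon^2)$ points. It works on all tasks with binary labels, so the exponential threshold is sharp for fixed $m$, up to the constant in the exponent.
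- Our lower bounds come from negatively curved simplicial complexes. Curvature keeps the slices simple, and expansion prevents a learner from locating the data without revealing the sample.

## 2. Preliminaries

We write $D(P\|Q)$ for the KL divergence and $I(\cdot\,;\cdot)$ for the MI, in nats. Let $\mathsf P_n^m$ and $\mathsf C_n^m$ be the sets of $m$-permutations and $m$-combinations of $[n]$. The sample with its $i$-th point removed is $Z_{-i}$. The letter $C$ denotes an absolute constant.

### 2.1. Generalization Error

Let $\mathcal X$ be countable and let $\mathcal W\subseteq[0,1]^{\mathcal X^m}$. A *task* consists of a distribution $\mu$ on a countable space $\mathcal Z=\mathcal X\times\mathcal Y$ and a label function $y:\mathcal Z^m\to[0,1]$. The loss and the risks are

$$\ell(w,z_{1:m})=|w(x_{1:m})-y(z_{1:m})|,\qquad L(w)=\mathbb E_{\mu^m}\,\ell(w,\cdot),\qquad L_Z(w)=\frac1{|\mathsf P_n^m|}\sum_{u\in\mathsf P_n^m}\ell(w,Z_u).$$

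Here $Z\sim\mu^n$ and $n\ge m$. A learner sees $X_1,\dots,X_n$ and all labels $y(Z_u)$. It outputs a function $W:\mathcal X^m\to[0,1]$, and is *proper* if $W\in\mathcal W$. We put $\overline{\mathrm{gen}}=\mathbb E[L(W)-L_Z(W)]$. A task is *realizable* if $\mathcal Z=\mathcal X$ and $y\in\mathcal W$.

A learner is *$(\alpha,\delta)$-private* if changing one point, together with the labels of the tuples containing it, changes the probability $p$ of any output event to at most $e^\alpha p+\delta$.

### 2.2. Slices

Fix a position and the points in the other $m-1$ positions. The functions $x\mapsto w(x_1,\dots,x,\dots,x_m)$, for $w\in\mathcal W$, form a *slice*. Its *dual* exchanges the roles of points and functions.

The Littlestone dimension of a binary class is the largest depth of a complete binary decision tree in which every path is followed by some member of the class. The *slice dimension* of a binary class $\mathcal W$ is the least $d\ge1$ that bounds the Littlestone dimensions of all slices and of their duals. For example, the partial matchings on $\mathbb N$ have slice dimension one and infinite VC dimension on pairs.

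## 3. Input-output Information for Bounded Losses

### 3.1. An Impossibility Theorem

We start from the following bound.

**Theorem 3.1.** *(Theorem 3.2 in (Dong et al., 2024)) For every integer $1\le r\le n/m$,*

$$|\overline{\mathrm{gen}}|\le\frac1{|\mathsf C_n^{rm}|}\sum_{u\in\mathsf C_n^{rm}}\sqrt{\frac{I(W;Z_u)}{2r}}.$$

Suppose that $m=1$ and that $\mathcal W$ has sup-norm $\eta$-nets of size $4/\eta^2$. Minimizing the empirical risk over the net with $\eta=n^{-1/2}$ gives $I(W;Z)\le\log(4n)$. Theorem 3.1 then certifies learning at rate $\sqrt{\log n/n}$. Our main result shows that this conclusion is lost as soon as $m=2$.

**Theorem 3.2.** *For every $m\ge2$ there are a countable set $\mathcal X$ and a class $\mathcal W\subseteq[0,1]^{\mathcal X^m}$ with the following properties.*

*(a) For every $\eta\in(0,1]$, every slice has a sup-norm $\eta$-net of size at most $4/\eta^2$. Empirical risk minimization has expected excess risk at most $Cm^{3/2}/\sqrt n$ on every task.*

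*(b) For every $n\ge m$, every learner, and all $K,\xi>0$, there is a finitely supported realizable task such that every prior $Q$ satisfies*

$$\Pr_Z\Big[\mathbb E[L(W)\mid Z]\le\tfrac1{10}\ \text{ and }\ D(P_{W|Z}\|Q)\le K\Big]\le\xi .$$

The prior in (b) may depend on the task. Thus no choice of prior rescues a KL-based PAC-Bayes bound, and the failure occurs on nearly all samples.

**Corollary 3.3.** *For the class of Theorem 3.2, suppose that a learner on $n$ points has $\mathbb EL(W)\le1/20$ on every realizable task. Then $I(W;Z_i)=\infty$ for some $i$ on some realizable task. Moreover, the learner is not $(\alpha,\frac1{4n})$-private for any finite $\alpha$.*

On that task, Theorem 3.1 is infinite for every $r$. In contrast, running empirical risk minimization on the first $n_0=O(m^3/\epsilon^2)$ points gives excess risk $\epsilon$ and supersample conditional MI at most $n_0\log2$ (Steinke & Zakynthinou, 2020). The conditional MI bounds of Dong et al. (2024) therefore certify a class that their input-output bounds cannot.

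### 3.2. The Construction

Both of our lower bounds use one family of finite classes, with integer parameters $k,N,h,q$.

Lemma A.4 provides a locally finite graph on a vertex set $V$. Its vertices have types $\mathrm{tp}(v)\in[k]$, and adjacent vertices have different types. A group $G$ acts transitively on its $k$-cliques, which are called *chambers*. Every $(k-1)$-clique lies in $N$ chambers. The crucial property is that, from any vertex, at most one neighbor of each type is closer to a given destination.

Put $R=k(h+1)$. A *view* is a pair $(v,f)$, where $f$ assigns distinct names from $[q]$ to the vertices of the ball $B(v,R)$. We identify $(v,f)$ with $(gv,f\circ g^{-1})$ for $g\in G$. The domain is the finite set of views, and $q$ is always large enough for views of every type to exist.

The view $x=(v,f)$ has type $\mathrm{tp}(x)=\mathrm{tp}(v)$ and central name $c(x)=f(v)$. We write $x\sim x'$ if the two views have representatives whose centers are adjacent and whose names agree wherever both are defined.

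For $\tau\in[q]$, let $r_\tau(x)$ be the distance from the center of $x$ to the vertex named $\tau$. If that name is absent, let $r_\tau(x)=R$. Define a staircase on the integers by

$$\psi(t)=\max\Big\{0,\ 1-\frac1h\Big\lceil\frac{\max\{t,0\}}k\Big\rceil\Big\}.$$

The class consists of the functions

$$w_\tau(x_1,\dots,x_m)=\mathbb 1[x_1\sim x_2]\ \psi\big(\min\{r_\tau(x_1),r_\tau(x_2)\}-\mathrm{tp}(x_1)-\mathrm{tp}(x_2)\big),\qquad\tau\in[q].\tag{1}$$

So $w_\tau$ equals one on adjacent pairs near $\tau$ and fades to zero with distance, one type at a time. It is binary when $h=1$.

We call such a class a *component*. The *direct sum* of countably many components lives on the disjoint union of their domains. Its members choose one $\tau$ in each component, and vanish when $x_1$ and $x_2$ lie in different components.

A hard task is supported on two chambers, one near $\tau$ and one that does not see $\tau$. To tell them apart, a predictor must say roughly where one of them is. Any training point would serve as a landmark, but would be revealed by doing so. Expansion shows that no landmark shared by many samples exists.

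## 4. Input-output Information for Binary Losses

### 4.1. An Exponential Lower Bound

For pointwise binary classes, finite information is cheap.

**Theorem 4.1.** *(A consequence of (Ghazi et al., 2021a;b)) If $m=1$ and $\mathcal W$ is binary with Littlestone dimension $d$, then $\mathrm{poly}(d,1/\epsilon)$ points suffice for $\mathbb EL(W)\le\epsilon$ and $I(W;Z)\le\log4$ on every realizable task.*

Indeed, those works give an accurate learner with polynomial sample size, whose runs on two independent samples with a shared seed agree with high probability. Run it twice, and output the common result if there is one and the zero function otherwise. Given the seed and either half of the sample, the output has at most two values. Lemma A.3 gives the information bound.

Beyond pointwise learning, exponentially many points can be needed to obtain any finite bound.

**Theorem 4.2.** *Let $m\ge2$ and $d\ge30$. There is a binary class on a countable domain, of slice dimension at most $d$ and with slices of VC dimension at most two, for which the following holds. If $m\le n\le2^{d/3}$ and a learner on $n$ points has $\mathbb EL(W)\le1/5$ on every realizable task, then $I(W;Z_i)=\infty$ for some $i$ on some realizable task.*

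By Lemma A.2, the ordinary sample complexity of this class is $O(m^3/\epsilon^2)$, independently of $d$.

### 4.2. A Matching Upper Bound

Fix a well-ordering of $\mathcal W$ and start from the first empirical risk minimizer. Suppose that, for some $i$, an earlier hypothesis agrees with the current one on all training tuples that avoid $i$. Then move to the first such hypothesis, and repeat until no move is possible.

**Theorem 4.3.** *Let $\mathcal W$ be binary with slice dimension $d$, let $\epsilon\in(0,1)$, and put $n_0=\lceil C(6m)^{2d+2}/\epsilon^2\rceil$. For $n\ge n_0$, run the learner above on the first $n_0$ points. On every task with binary labels,*

$$\mathbb EL(W)\le\inf_{w\in\mathcal W}L(w)+\epsilon,\qquad I(W;Z)\le n_0^{m+1}\log2.$$

The information bound does not depend on $n$. For fixed $m$ and $\epsilon$, Theorem 3.1 is therefore non-vacuous from $n=2^{O(d)}$ onward. Taking $y=0$ and identifying a hypothesis with its loss function covers arbitrary binary losses of slice dimension $d$.

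Let $n_m^\star(d)$ be the least $n\ge m$ such that every binary class of slice dimension at most $d$ has a learner on $n$ points with $\mathbb EL(W)\le1/5$ and $I(W;Z)<\infty$ on all realizable tasks.

**Corollary 4.4.** *We have $n_1^\star(d)\le\mathrm{poly}(d)$, whereas for $m\ge2$ and $d\ge30$,*

$$2^{d/3}<n_m^\star(d)\le C(6m)^{2d+2}.$$

## 5. Conclusion

Input-output MI inequalities extend to losses of any order at a mild cost, but the learners that make them useful do not. Passing from $m=1$ to $m=2$ raises the required sample size from polynomial to exponential for binary losses. For real-valued losses, no sample size need suffice.

These are worst-case statements about constructed classes, and they do not show that a particular network architecture has large information. Two questions remain open. The proof of Theorem 4.2 uses rare samples, so it does not give the high-probability conclusion of Theorem 3.2(b) for binary losses. We also do not prove a $2^{O(d)}$ upper bound when only the primal dimension is at most $d$.

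## A. Prerequisite Definitions and Lemmas

**Lemma A.1.** *(Sauer–Shelah lemma for trees; Bhaskar, 2021) A class of Littlestone dimension at most $d$ reaches at most $\Phi_d(T)=\sum_{j\le d}\binom Tj$ leaves of a binary decision tree of depth at most $T$.*

**Lemma A.2.** *If all slices have sup-norm $\eta$-nets of size $4/\eta^2$ for $\eta\in(0,1]$, then $\mathbb E\sup_w|L_Z(w)-L(w)|\le Cm^{3/2}/\sqrt n$. For binary labels and binary slices of VC dimension at most $d$, the bound is $Cm^{3/2}\sqrt{d/n}$.*

*Proof.* We use the coordinate-by-coordinate argument of Livni & Mansour (2019) and Coregliano & Malliaris (2024). Let $\hat\mu_1,\dots,\hat\mu_m$ be the empirical measures of disjoint blocks of $b=\lfloor n/m\rfloor$ points. The U-statistic $L_Z(w)$ is the average of $(\hat\mu_1\otimes\dots\otimes\hat\mu_m)\ell(w,\cdot)$ over permutations of the sample. By convexity, it suffices to treat one permutation. Write

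$$\hat\mu_1\otimes\dots\otimes\hat\mu_m-\mu^m=\sum_{j=1}^m\hat\mu_1\otimes\dots\otimes\hat\mu_{j-1}\otimes(\hat\mu_j-\mu)\otimes\mu^{m-j}.$$

In the $j$-th term, move the supremum inside the integral over the other coordinates, which are independent of block $j$. What remains is the uniform deviation of one loss slice on $b$ independent points. Loss slices inherit the net sizes and the VC bound. Dudley's inequality bounds this deviation by $C/\sqrt b$ and $C\sqrt{d/b}$, respectively (Vershynin, 2018, Chapter 8). □

**Lemma A.3.** *If $Z_1,\dots,Z_n$ are independent, then $I(W;Z)\le\sum_iI(W;Z_i\mid Z_{-i})$.*

*Proof.* By independence, $I(W;Z_i\mid Z_{<i})\le I(W,Z_{>i};Z_i\mid Z_{<i})=I(W;Z_i\mid Z_{-i})$. Now sum using the chain rule. This step also appears in the proof of Proposition 3.4 of Dong et al. (2024). □

**Lemma A.4.** *(Januszkiewicz & Świątkowski, 2006) For all $k\ge3$ and $N\ge2$ there are a connected locally finite graph, a proper coloring $\mathrm{tp}:V\to[k]$, and a group $G$ of type-preserving automorphisms, such that:*

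*(G1) Every clique lies in a chamber. The group $G$ acts simply transitively on chambers, and every $(k-1)$-clique lies in exactly $N$ chambers.*

*(G2) There is no induced cycle of length four.*

*(G3) If all vertices of a nonempty clique are at distance $r\ge1$ from a vertex $o$, then their common neighbors at distance $r-1$ from $o$ form a nonempty clique.*

In the language of that paper, Theorem H (Proposition 19.1) gives a 6-systolic simplex of finite groups of dimension $k-1$. We take the trivial group on the whole simplex and a group of order $N$ on each codimension-one face. Our graph is the 1-skeleton of its universal development (Theorem 17.1), which is a systolic complex. Such a complex is flag and satisfies (G2) (Proposition 1.4). Property (G3) is the projection lemma (Lemma 7.7).

We fix a base chamber $\{v_1,\dots,v_k\}$ with $\mathrm{tp}(v_i)=i$. For nonempty $J\subseteq[k]$, let $G_J$ be the finite subgroup fixing every $v_j$ with $j\in J$. Let $\Delta$ be the maximum degree. Applying (G3) to one vertex gives:

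(G4) *Every vertex has at most one neighbor of each type that is closer to $o$.*

## B. Omitted Proofs in Section 3

### B.1. The Slices of a Component

**Lemma B.1.** *Fix a view $x=(u,f)$ in one of the first two positions. For each $\tau$, the function $w_\tau$ of the other of these positions has the form*

$$x'\mapsto\mathbb 1[x'\sim x]\Big(\psi\big(r-\mathrm{tp}(x)-\mathrm{tp}(x')\big)+\tfrac1h\mathbb 1[c(x')=c]\Big).\tag{2}$$

*Here $r=r_\tau(x)$, and $c=c_\tau$ is either the name of a neighbor of $u$ or a null symbol. The values on neighbors of $x$ differ by at most $1/h$.*

*Proof.* Let $x'\sim x$. After translating by $G$, represent $x'$ with its center at a neighbor $v$ of $u$ and with names compatible with $f$. Then $v$ is determined by $f(v)=c(x')$.

Suppose that $r_\tau(x')<r$. The vertex $o$ named $\tau$ in $x'$ is within distance $R-1$ of $v$. It therefore lies in $B(u,R)$, and $f(o)=\tau$. It follows that $v$ is closer to $o$ than $u$ is, and that $r_\tau(x')=r-1$. Conversely, if $f(o)=\tau$ and $v$ is closer to $o$ than $u$ is, then $r_\tau(x')=r-1$. So the minimum in (1) is $r-1$ for these neighbors and $r$ for all others.

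The staircase satisfies $\psi(t)\ne\psi(t+1)$ only when $k$ divides $t$, and then the difference is $1/h$. Hence replacing $r$ by $r-1$ matters for at most one type of $x'$. By (G4), it matters for at most one neighbor $v$. This proves (2). Finally, all arguments of $\psi$ that occur lie among $k+1$ consecutive integers, which span at most one step. □

### B.2. Random Tasks

Let $\omega=(\omega^+,\omega^-):V\to[q]^2$ have independent uniform values. The group acts by $(g\omega)(v)=\omega(g^{-1}v)$.

An *address* is an element of $\mathsf A=\{+,-\}\times[k]$. Let $x_\omega(\pm,i)$ be the view of $v_i$ with names $\omega^\pm$. If these names are not distinct on the ball, use a fixed default view. For a tuple $s$ of addresses, let $x_\omega(s)$ be the corresponding tuple of views, and let $J(s)$ be its set of types. Then

$$x_{g\omega}(s)=x_\omega(s)\qquad\text{for }g\in G_{J(s)}.\tag{3}$$

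For $s\in\mathsf A^m$, put $y(s)=1$ if its first two addresses are positive and have different types. Otherwise put $y(s)=0$.

Call $\omega$ *good* if $\omega^+$ and $\omega^-$ are injective on $B(v_1,R+2)$, with disjoint images. The probability $\zeta$ that $\omega$ is not good tends to zero as $q\to\infty$.

**Lemma B.2.** *Let $\omega$ be good and put $\tau=\omega^+(v_1)$. If $g$ fixes at least one base vertex, then $w_\tau(x_{g\omega}(s))=y(s)$ for all $s\in\mathsf A^m$.*

*Proof.* The views in question are those of the vertices $g^{-1}v_i$ under $\omega$. These vertices form a chamber within distance two of $v_1$. Positive views have $r_\tau\le2$, so two of different types receive the value one. Negative views have $r_\tau=R$, and $\psi(R-2k+1)=0$. Views of opposite signs share no name and are not adjacent. Views of equal type are not adjacent either. □

For good $\omega$, consider the realizable task with target $w_{\omega^+(v_1)}$ and the uniform distribution on the $2k$ views $x_\omega(\pm,i)$. Write $L_\omega$ for its risk. A sample from this task is $x_\omega(S)$, where $S$ is uniform on $\mathsf A^n$, and its labels are $y(S_u)$. We feed these data to the learner for every $\omega$, extending the learner arbitrarily if necessary.

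Let $\mathsf T\subset\mathsf A^m$ consist of the tuples with distinct types whose first two addresses are positive. Let $\bar t$ be $t$ with all signs reversed, and put $\phi_{w,t}(\omega)=w(x_\omega(t))$. For $t\in\mathsf T$ we have $y(t)=1$ and $y(\bar t)=0$. Thus, for good $\omega$,

$$L_\omega(w)\ge\frac1{|\mathsf A|^m}\sum_{t\in\mathsf T}\big(1-\phi_{w,t}(\omega)+\phi_{w,\bar t}(\omega)\big).\tag{4}$$

Exchanging $\omega^+$ and $\omega^-$ shows that, for each fixed $w$,

$$\mathbb E_\omega\phi_{w,t}=\mathbb E_\omega\phi_{w,\bar t}.\tag{5}$$

### B.3. Expansion

Let $P_J\phi(\omega)=|G_J|^{-1}\sum_{g\in G_J}\phi(g\omega)$. This is an orthogonal projection in $L^2$ of the law of $\omega$. Write $\|\cdot\|_0$ for the operator norm on functions of mean zero.

**Lemma B.3.** *There is $\lambda=\lambda(k,N)$, independent of $q$ and tending to zero as $N\to\infty$, such that:*

*(i) $\|P_JP_{J'}\|_0\le\lambda$ for disjoint nonempty $J,J'$.*

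*(ii) $\|\prod_{i\in J}P_{J\setminus\{i\}}\|_0\le\lambda$ for $|J|\ge2$, with the factors in any order.*

*Proof.* **Reduction to chambers.** Take an orthonormal basis $e_0=1,e_1,\dots$ of the functions on $[q]^2$. The products $\prod_ve_{a(v)}(\omega(v))$, over nonzero finitely supported $a$, form an orthonormal basis of the mean-zero functions. The group $G$ permutes this basis. The stabilizers are finite, since each preserves a finite nonempty set of vertices.

The representation is therefore a direct sum of spaces $\ell^2(G/F)$ with $F$ finite, and each of these embeds in the regular representation. So it suffices to bound the same operators on $\ell^2(G)$. Identify $G$ with the set of chambers and use the right regular representation. Then $P_J$ averages over the chambers that have the same vertices of types in $J$.

**A local estimate.** Fix a vertex $o$ and write $|v|$ for the distance from $v$ to $o$. For a chamber $c=(c_1,\dots,c_k)$, put $\rho_J(c)=\min_{j\in J}|c_j|$. Let $i\notin J$, and choose $c$ uniformly among the chambers containing a given clique $\sigma$ with set of types $J$. We claim that

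$$\Pr\big[\,|c_i|\le\rho_J(c)\,\big]\le\gamma:=2k/N.\tag{6}$$

For $l\notin J$, let $V_l$ be the set of common neighbors of $\sigma$ of type $l$. By (G1), $c_i$ is uniform on $V_i$, and $|V_i|\ge N$. Put $r=\rho_J(c)$. If $r=0$, the event in (6) is empty. If some vertex of $\sigma$ is at distance $r+1$, then (G4) leaves at most one possibility for $c_i$.

Otherwise, all of $\sigma$ is at distance $r\ge1$. By (G4), at most one vertex of $V_i$ is at distance $r-1$. If $|c_i|=r$, then (G3) gives a common neighbor $a$ of $\sigma\cup\{c_i\}$ at distance $r-1$. By (G4), there are at most $k-2$ candidates for $a$.

Fix a candidate $a\in V_l$. The bipartite graph between $V_l$ and $V_i$ is biregular, with degrees $D_l,D_i\ge N$ on the respective sides. It has no four-cycle, by (G2). Counting paths of length two from a vertex of $V_i$ gives $|V_i|\ge D_i(D_l-1)$. So $a$ is adjacent to a fraction $D_l/|V_i|\le2/N$ of $V_i$. A union bound proves (6).

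**Proof of (i).** Let $\chi$ be multiplication by $\mathbb 1[\rho_J\le\rho_{J'}]$. By (6), this event has density at most $k\gamma$ in every class over which $P_{J'}$ averages. Hence $\|\chi P_{J'}\|\le\sqrt{k\gamma}$. In the same way, $\|(1-\chi)P_J\|\le\sqrt{k\gamma}$. Inserting $\chi+(1-\chi)$ gives $\|P_JP_{J'}\|\le2\sqrt{k\gamma}$.

**Proof of (ii).** Assume $\gamma<1$. The product $\Pi$ is a Markov operator that refreshes the vertices of types in $J$ one at a time. Each step changes $\rho_J$ by at most one. By (6), with probability at least $1-k\gamma$, every refreshed vertex lands farther from $o$ than the nearest retained vertex. In that case $\rho_J$ never decreases, and at the end it has increased by at least one.

For $0<\theta<1$ and $U=\theta^{\rho_J}$, it follows that

$$\Pi U\le(\theta+k\gamma\theta^{-k})U.$$

The same holds for the adjoint, which reverses the order of the steps. Schur's test with $\theta=\gamma^{1/(k+1)}$ gives $\|\Pi\|\le(k+1)\gamma^{1/(k+1)}$. □

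We will use the following consequence of Cauchy–Schwarz. Let $\Pi$ be a product or an average of the projections $P_J$. If $g$ is supported on an event of probability at most $\beta$, then

$$\langle g,\Pi g\rangle\le(\mathbb Eg)^2+\|\Pi\|_0\|g\|^2\le(\beta+\|\Pi\|_0)\|g\|^2.\tag{7}$$

### B.4. Proof of Theorem 3.2

For each $k\ge10m^2$, choose the remaining parameters in this order:

1. $N$ such that $\lambda\le1/k$;
2. $h$ such that $(R+1)(\Delta+1)\le h^2$;
3. $q$ such that $\zeta\le1/k$.

Let $\mathcal W$ be the direct sum of these components.

**Part (a).** Consider a slice in one of the first two positions. If $h\ge2/\eta$, Lemma B.1 places each of its members within $\eta/2$ of $a\mathbb 1[\cdot\sim x]$ for some $a\in[0,1]$. A grid of $\lceil1/\eta\rceil$ values of $a$ gives the net. If $h<2/\eta$, the whole slice has at most $(R+1)(\Delta+1)\le4/\eta^2$ members. Slices in the other positions consist of constants. The excess risk bound follows from Lemma A.2.

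**Part (b).** Fix the learner and a component. Assign a prior $Q_\omega$ to the task of each good $\omega$. Only finitely many tasks and datasets occur, so all priors and output laws have densities with respect to one measure $dw$. Denote them by $Q_\omega(w)$ and $p_{S,w}(\omega)$. For fixed $K'$, put

$$\pi_k=\Pr\big[\omega\text{ is good},\ L_\omega(W)\le\tfrac15,\ p_{S,W}(\omega)\le e^{K'}Q_\omega(W)\big].$$

We will show that

$$\pi_k^2\le e^{K'}\Big(\frac{81(m^2+1)}k+\sqrt{\frac{n^2+1}k}\Big).\tag{8}$$

First, a fixed $w$ is accurate on few tasks. Let $F$ be the average of $\phi_{w,t}-\phi_{w,\bar t}$ over $t\in\mathsf T$. Since $|\mathsf T|/|\mathsf A|^m\ge9/40$, inequality (4) shows that $L_\omega(w)\le1/5$ forces $F(\omega)\ge1/9$.

Each term of $F$ is bounded by one in absolute value, has mean zero by (5), and is fixed by $P_{J(t)}$ by (3). Two independent uniform elements of $\mathsf T$ share a type with probability at most $m^2/k$. Lemma B.3(i) therefore gives $\mathbb EF^2\le m^2/k+\lambda$. Consequently, the function

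$$a_w(\omega)=Q_\omega(w)\,\mathbb 1[\omega\text{ is good},\ L_\omega(w)\le\tfrac15]$$

is supported on an event of probability at most $81(m^2+1)/k$.

Next, let $\mathcal T=\mathbb E_SP_{J(S)}$. This operator is self-adjoint. Expanding $\mathcal T^2$ with two independent samples and using Lemma B.3(i) gives $\|\mathcal T\|_0^2\le n^2/k+\lambda$.

On the event defining $\pi_k$, we have $p_{S,w}\le e^{K'/2}\sqrt{a_wp_{S,w}}$. By (3), $\sqrt{p_{S,w}}$ is fixed by $P_{J(S)}$. Hence

$$\pi_k\le e^{K'/2}\,\mathbb E_S\!\int\big\langle P_{J(S)}\sqrt{a_w},\sqrt{p_{S,w}}\big\rangle\,dw\le e^{K'/2}\Big(\int\big\langle\sqrt{a_w},\mathcal T\sqrt{a_w}\big\rangle\,dw\Big)^{1/2}.$$

The last step is Cauchy–Schwarz. Since $\int\mathbb Ea_w\,dw\le1$, inequality (7) proves (8).

Now suppose that (b) fails. For the task of each good $\omega$, choose a prior for which the event in (b) has probability greater than $\xi$. Condition on a sample in that event. By Markov's inequality, $L(W)\le1/5$ with probability at least $1/2$. The positive part of the log density ratio has mean at most $K+1$, so it exceeds $K'=4(K+1)$ with probability at most $1/4$. Thus $\pi_k\ge(1-1/k)\xi/4$. This contradicts (8) for large $k$. □

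### B.5. Proof of Corollary 3.3

A *one-point experiment* fixes a target, an index $i$ and the inputs $x_{-i}$, and draws $X_i$ from a distribution $\nu$. All its inputs lie in one component. Its information is $I(W;X_i)$.

**Lemma B.4.** *If a learner for a direct sum has one-point experiments of unbounded information, then $I(W;Z_i)=\infty$ for some $i$ on some realizable task.*

*Proof.* Each component is finite, so its experiments have bounded information. We can therefore choose experiments $(\nu_j,x^j_{-i})$, $j\ge1$, in distinct components, with a common index $i$ and with information at least $j(n2^j)^n$. One member of the direct sum realizes all their targets. Use this target and the distribution

$$\mu=\sum_{j\ge1}\frac1{n2^j}\Big(\nu_j+\sum_{l\ne i}\delta_{x^j_l}\Big).$$

Let $E_j$ be the event that each sample point is drawn from the mixture term prescribed by experiment $j$. Its probability is $(n2^j)^{-n}$. Therefore, for every $j$,

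$$I(W;Z_i)\ge I(W;Z_i\mid\mathbb 1_{E_j})-\log2\ge j-\log2.\qquad\square$$

Suppose now that $\mathbb EL(W)\le1/20$ on all realizable tasks. Then $\mathbb E[L(W)\mid Z]\le1/10$ with probability at least $1/2$. Apply Theorem 3.2(b) with $\xi=1/4$ and $Q=P_W$. Its proof gives a task within one component on which $I(W;Z)\ge K/4$. By Lemma A.3, some one-point experiment has information at least $K/(4n)$. Since $K$ is arbitrary, Lemma B.4 gives the first claim.

Suppose also that the learner is $(\alpha,\delta)$-private with $\delta=1/(4n)$. Averaging the privacy inequality gives

$$P_{W|Z_{\le i}}(E)\le e^\alpha P_{W|Z_{<i}}(E)+\delta.$$

Take $E$ to be the set where the density ratio of these two laws exceeds $2e^\alpha$. Then $P_{W|Z_{\le i}}(E)\le2\delta$. Multiplying the $n$ ratios shows that $dP_{W|Z}/dP_W\le(2e^\alpha)^n$ with probability at least $1/2$. Also, $L(W)\le1/5$ with probability at least $3/4$. With the priors $P_W$ and $K'=n(\alpha+\log2)$, we obtain $\pi_k\ge(1-1/k)/4$. This contradicts (8). □

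## C. Omitted Proofs in Section 4

### C.1. Proof of Theorem 4.2

Here $k$ must stay fixed, so (8) no longer tends to zero. We replace it by an entropy inequality.

**Lemma C.1.** *Let $|J|\ge2$. Let $f$ be a probability density with respect to the law of $\omega$, depending on finitely many coordinates and supported on an event of probability at most $\lambda$. Put $\mathcal D_i(f)=\mathbb E[f\log(f/P_{J\setminus\{i\}}f)]$. Then*

$$\sum_{i\in J}\mathcal D_i(f)\ge\log\frac1{2\lambda}.$$

*Proof.* List $J$ as $i_1,\dots,i_T$, and draw $\omega_0$ with density $f$. At step $a$, choose $g\in G_{J\setminus\{i_a\}}$ with probability proportional to $f(g\omega_{a-1})$, and set $\omega_a=g\omega_{a-1}$. Every $\omega_a$ has density $f$.

Relative to a uniform choice of $g$, step $a$ has likelihood ratio $\Lambda_a=f(\omega_a)/P_{J\setminus\{i_a\}}f(\omega_a)$. Hence $\mathbb E\log\Lambda_a=\mathcal D_{i_a}(f)$. Let $\Pi$ be the product of the corresponding projections. A change of measure and Jensen's inequality give

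$$\langle\sqrt f,\Pi\sqrt f\rangle\ge\mathbb E\Big[\sqrt{\frac{f(\omega_T)}{f(\omega_0)}}\ \prod_a\Lambda_a^{-1}\Big]\ge\exp\Big(-\sum_{i\in J}\mathcal D_i(f)\Big).$$

The left side is at most $2\lambda$, by (7) and Lemma B.3(ii). □

**The class.** Put $k=\lfloor2^d/(d+2)\rfloor-1$ and $h=1$. Take the direct sum of the components over all $N$ and $q$.

Consider a slice of the form (2). For fixed $r$, its members are obtained from one function by changing at most one of a family of disjoint sets. They form a class of Littlestone dimension at most one. So the slice is a union of at most $2k+1$ such classes. The dual slice is a union of at most $k+1$ such classes, one for each type of $x'$ and one for nonadjacent points. Here the disjoint sets are $\{\tau:c_\tau=c\}$. By Lemma A.1, shattering a tree of depth $d+1$ would require $2^{d+1}\le(2k+1)(d+2)$, which is false.

For the VC bound, a shattered triple must consist of neighbors of $x$ with distinct central names. List them in nondecreasing order of type. The pattern $(1,1,0)$ would require two exceptional names in (2), so it is impossible. Slices in positions $3,\dots,m$ consist of constants and satisfy both bounds.

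**The lower bound.** Since $m\le n\le2^{d/3}$ and $d\ge30$, we have $k\ge5(n+m)^2$. By Lemma B.4, it suffices to derive a contradiction from the assumption that all one-point experiments have information at most some finite $K$.

Work in a component with $N$ large, so that $\lambda<1/2$, and with $q$ large in terms of $N$. Restrict $W$ to this component and round its values randomly to $\{0,1\}$, preserving their means. This preserves the expected risk and does not increase information. So we may assume that $W$ takes finitely many values.

Call $(s,t)\in\mathsf A^n\times\mathsf A^m$ *separated* if its $n+m$ types are distinct. Fix a separated pair, condition on $S=s$, and put $J=[k]\setminus J(t)$. Write $\bar\phi_{w,t}=\mathbb E_\omega\phi_{w,t}$. We claim that

$$\big|\mathbb E\phi_{W,t}(\omega)-\mathbb E\bar\phi_{W,t}\big|\le\varepsilon_N:=\sqrt\lambda+\frac{k(K+1)}{\log(1/(2\lambda))}.\tag{9}$$

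By (3), the law of $W$ given $\omega$ is invariant under $G_J$. Thus $\mathbb E\phi_{W,t}(\omega)=\mathbb E(P_J\phi_{W,t})(\omega)$. Lemma B.3(i) gives $\|P_J\phi_{w,t}-\bar\phi_{w,t}\|\le\lambda$ for each $w$. So the event

$$B_w=\{\omega:|P_J\phi_{w,t}(\omega)-\bar\phi_{w,t}|>\sqrt\lambda\}$$

has probability at most $\lambda$. It remains to bound $\Pr[b=1]$, where $b=\mathbb 1[\omega\in B_W]$.

For $i\in J$, let $O_i$ be the orbit of $\omega$ under $G_{J\setminus\{i\}}$. Given $O_i$, the naming $\omega$ is uniform on that orbit. Since $s$ has distinct types, at most one training point varies along it. If the orbit contains a good naming, Lemma B.2 shows that a single target produces the labels throughout the orbit. This is a one-point experiment, and its information is at most $K$. The other orbits have total probability at most $\zeta$. For large $q$, we conclude that

$$I(W,b;\omega\mid O_i)\le K+\zeta\log|G_{J\setminus\{i\}}|+\log2\le K+1.$$

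Let $f_{w,b}$ be the conditional density of $\omega$ given the values of $W$ and $b$. The left side above equals $\mathbb E\,\mathcal D_i(f_{W,b})$. Each $\mathcal D_i$ is nonnegative, and $f_{w,1}$ is supported on $B_w$. Summing over $i\in J$ and applying Lemma C.1 gives

$$\Pr[b=1]\,\log\frac1{2\lambda}\le k(K+1).$$

This proves (9).

Finally, average (4) over $\omega$, $S$ and $W$, keeping only the separated terms. For independent uniform $S\in\mathsf A^n$ and $t\in\mathsf A^m$, separation has probability at least $1-(n+m)^2/(2k)\ge9/10$. Independently of this, the first two signs of $t$ are positive with probability $1/4$. Apply (9) to both $t$ and $\bar t$, and use (5). Namings that are not good contribute at most $\zeta$, so

$$\frac15+\zeta\ge\frac9{40}(1-2\varepsilon_N).$$

This is false when $N$ and then $q$ are large enough. □

### C.2. Proof of Theorem 4.3

The learner may make very many moves. The next lemma shows that their total effect is small.

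**Lemma C.2.** *Let $\mathcal W$ have slice dimension $d$, and fix inputs $x_1,\dots,x_n$. Let $w_0,\dots,w_r\in\mathcal W$. Suppose that, for each $t$, all training tuples on which $w_{t-1}$ and $w_t$ differ contain a common index $i_t$. Then $w_0$ and $w_r$ differ on a fraction at most*

$$\frac{2m\,\Phi_d(T)}{n-m+1},\qquad T=2\lfloor m\log_2n\rfloor+2,$$

*of the training tuples.*

*Proof.* Let $\Gamma\subseteq\mathsf P_n^m$ be the set where $w_0=0$ and $w_r=1$. We build a decision tree that sorts $\Gamma$ by querying hypotheses.

A stage consists of a nonempty set $\Gamma'$ and an interval $[a,b]$ such that $w_a=0$ and $w_b=1$ on $\Gamma'$. Let $t\in(a,b]$ be the first time at which $w_t=1$ on more than half of $\Gamma'$. Query $w_{t-1}$ and, if the answer is zero, query $w_t$.

- Tuples with $w_{t-1}=1$ continue with the interval $[a,t-1]$.
- Tuples with $w_{t-1}=w_t=0$ continue with the interval $[t,b]$.
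- The remaining tuples form a leaf. All of them contain $i_t$.

Each continuing set has at most half the size of $\Gamma'$. The tree therefore has depth at most $T$.

A *line* is the set of $n-m+1$ tuples obtained by fixing all positions but one. There are $m|\mathsf P_n^m|/(n-m+1)$ lines. By Lemma A.1 applied to the dual slice, a line meets at most $\Phi_d(T)$ leaves.

Map $u\in\Gamma$ to its leaf, together with the line through $u$ whose free position holds that leaf's index $i_t$. This pair determines $u$. Hence $|\Gamma|/|\mathsf P_n^m|\le m\Phi_d(T)/(n-m+1)$. The tuples with $w_0=1$ and $w_r=0$ are handled in the same way. □

We now prove the theorem. The learner ignores all but $n_0$ points, so take $n=n_0\ge2m$. It stops because a well-ordering has no infinite decreasing sequence.

For every $i$, the output is the first hypothesis with its pattern on the tuples avoiding $i$. Given $Z_{-i}$, it therefore takes at most $2^{n^m}$ values. Lemma A.3 gives $I(W;Z)\le n^{m+1}\log2$.

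For the risk, take $\theta=1/(6m)$ and note that

$$\Phi_d(T)\le\theta^{-d}(1+\theta)^T\le2(6m)^d\sqrt n.$$

By Lemma C.2, the empirical risk of $W$ exceeds the minimum by at most $8m(6m)^d/\sqrt n$. The slices have VC dimension at most $d$, so Lemma A.2 gives

$$\mathbb EL(W)-\inf_wL(w)\le\frac{8m(6m)^d+Cm^{3/2}\sqrt d}{\sqrt n}.$$

This is at most $\epsilon$ when the constant in $n_0$ is large enough. □

## D. Additional Discussions

### D.1. Labels on Individual Points

The lower bounds also hold when each point has an observed label and the loss is a known function of the labeled points, as in (Dong et al., 2024). Give $X$ the label $Y=\max\{r_\tau(X),3\}$. Adjacent views have types summing to at least three, so (1) is a known function of $(X_1,Y_1)$ and $(X_2,Y_2)$. In Lemma B.2, positive views have label $3$ and negative views have label $R$. These labels are determined by the addresses, so the proofs are unchanged.

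### D.2. Additional Related Works

**Limits of information bounds.** Bassily et al. (2018) and Livni & Moran (2020) obtain unbounded information from thresholds. Their obstruction does not occur in our slices: polynomial nets rule out arbitrarily long threshold patterns at any fixed margin. Moran et al. (2023) collect the resulting equivalences for pointwise binary learning, and Moran & Yan (2026) give nearly linear private sample complexity in that setting.

The closest recent separation is arXiv:2612.36889, which uses random graphs to obtain partial and multiclass classes that are online learnable but not privately learnable. Theorem 3.2 concerns total functions whose slices have polynomial sup-norm nets, a condition that guarantees low information when $m=1$.

**Slice-wise structure.** Chernikov & Towsner (2024) prove regularity theorems for ternary relations with stable slices. These are qualitative relatives of Lemma C.2.

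**Borrowed tools.** The complexes are due to Januszkiewicz & Świątkowski (2006). Named views are the neighborhood graphs of Linial (1992). Passing from independent random names to the regular representation is a standard device, used for example by Lyons & Nazarov (2011). Lemma B.3(i) is an analogue of the expansion of walks between disjoint faces in high-dimensional expanders (Dikstein & Dinur, 2019).
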